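# Ordering Policies in Multi-risk Extended Markov Ratio Decision Processes: A Short Proof for Separable Aggregators and Counterexamples to the General Claim

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-risk Extended Markov Ratio Decision Process (EMRDP) asks for a policy that maximizes reward divided by a concave aggregate of $m$ risks. Zadorojniy, Davidovich, and Osogami (2025) state that their algorithm solves this problem, and does so in strongly polynomial time when $m$ is fixed and risks are monotone in the actions. We show that both statements fail for $m=2$, so the theorem cannot be proved at full strength. Even under monotonicity, a deterministic algorithm that accesses a general aggregator through its values needs exponentially many of them.

We then give a short proof of strong polynomiality for *separable* aggregators, using a different algorithm. This class contains the linear and power aggregators and every aggregator of a single risk. For fixed $m$ and an irreducible process with $n$ states, $k$ actions, non-negative reward and positive monotone risks, we use $O(n^{m+3}k^{m+1})$ operations, compared with the $O(n^{2m+3}k^{m+1})$ originally claimed. The proof replaces triangulations by the statewise order on policies.

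## 1 Introduction

In a Markov Decision Process (MDP), an action may carry several kinds of risk along with its reward. One way to weigh them is to divide the expected reward by a concave increasing function $\varphi$ of the expected risks. The objective is then non-linear, and it is natural to ask when it can be optimized in strongly polynomial time.

For one risk, efficient algorithms follow a parametric path of policies (Gass and Saaty 1955). Zadorojniy, Even, and Shwartz (2009) bound the length of this path under a coupling property. Zadorojniy, Osogami, and Davidovich (2023) apply it to the ratio of reward to a power of one monotone risk. Zadorojniy, Davidovich, and Osogami (2025), henceforth ZDO, treat $m$ risks by traversing the cells of a parametric linear program (LP). Their main result has two parts:

- **ZDO Theorem 8:** the traversal returns an optimal policy for every aggregator.
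- **ZDO Theorem 10:** for fixed $m$ and monotone risks, it takes $O(n^{2m+3}k^{m+1})$ operations.

The proceedings version outlines an argument through Walkup–Wets decompositions, general position and an ordering of vertices. It prints no proofs of these theorems, and we know of none elsewhere.

**We do not prove this result at full strength, because both parts are false as stated.** A one-state example refutes the first (Proposition 4). A family with $k=m=2$ that satisfies all of ZDO's assumptions refutes the second. It also rules out any deterministic polynomial replacement that accesses a general $\varphi$ by evaluation (Theorem 6).

In this work we prove two corrected statements.

- Under ZDO's irreducibility, positiveness and monotonicity assumptions, the problem is strongly polynomial for fixed $m$ whenever $\varphi(\alpha)=\sum_i\psi_i(\alpha_i)$ (Theorem 3). This covers every example of an aggregator that ZDO give. It improves their bound and drops their uniqueness assumption.
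- Under ZDO's uniqueness, irreducibility, positiveness and rank conditions, an exhaustive version of their traversal is correct for every aggregator (Proposition 5). It need not be polynomial.

Several ingredients are classical. Replacing a ratio by a difference is due to Dinkelbach (1967). Linearizing a low-rank concave objective is standard; see Kelner and Nikolova (2007). Our Theorem 1 is a monotone comparative statics result in the spirit of Topkis (1978), although it assumes no supermodularity. The lower bound adapts the exponential shadows of Klee–Minty cubes (Gärtner et al. 2013), and projecting exponentially many vertices onto a parabola appears in Bach et al. (2025). Superpolynomial Pareto curves for MDPs, with no monotonicity requirement, were exhibited by Etessami et al. (2008).

The main argument has two steps. Adding an increasing function to the objective can only move its maximizers upward (Theorem 1). Hence one subproblem, with one non-linear term fewer, lets us discard an action (Proposition 2). Only $n(k-1)$ actions can be discarded at each of $m$ levels, which gives Theorem 3.

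## 2 Background

### Markov Decision Processes

Fix $n$ states, actions $a_1,\dots,a_k$ with $k\ge2$, transition probabilities $p(s'|s,a)$, an initial distribution $\nu$, and $\beta\in(0,1]$. The case $\beta=1$ is the average reward model. Write $\rho(s)=\sum_a\rho(s,a)$. Let $\Omega$ be the polytope of probability vectors $\rho$ on state-action pairs that satisfy

$$\rho(s')=(1-\beta)\nu(s')+\beta\sum_{s,a}p(s'|s,a)\rho(s,a)\quad\text{for all }s'.\tag{1}$$

Suppose every deterministic policy induces an irreducible chain. We use three standard facts (Puterman 1994; Altman 1999). The occupation measure $\pi\mapsto\rho^\pi$ is a bijection from stationary policies onto $\Omega$. The vertices of $\Omega$ correspond to the deterministic policies. Finally, $\rho^\pi(s)>0$ for all $\pi$ and $s$.

A function of the form $c(\pi)=c^\top\rho^\pi$ is called *linear*. Constants are linear. For deterministic $\tau$, the *neighbor* $\tau^{s,a}$ is obtained by changing the action at $s$ to $a$. We recall the usual advantage identity.

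**Lemma 1.** *In an irreducible MDP, let $c$ be linear and $\tau$ deterministic. In $O(n^3+n^2k)$ operations one can compute numbers $\Delta_c(s,a)$, zero for $a=\tau(s)$, such that every deterministic $\pi$ satisfies*

$$c(\pi)-c(\tau)=\sum_s\rho^\pi(s)\,\Delta_c(s,\pi(s)).\tag{2}$$

*In particular, $\Delta_c(s,a)$ has the sign of $c(\tau^{s,a})-c(\tau)$.*

*Proof.* Put $\Delta_c(s,a)=c(s,a)-g-v(s)+\beta\sum_{s'}p(s'|s,a)v(s')$. Choose $g$ and $v$ to solve the policy evaluation equations $\Delta_c(s,\tau(s))=0$, with $g=0$ if $\beta<1$. By (1), $c^\top\rho-\Delta_c^\top\rho=g+(1-\beta)\nu^\top v$ is constant on $\Omega$. At $\rho^\tau$ it equals $c(\tau)$. ∎

### Constrained Markov Decision Processes

We are given a linear reward $r$ and linear risks $d=(d_1,\dots,d_m)$, with $m\ge1$. The constrained problem CMDP$(\alpha)$ maximizes $r(\pi)$ subject to $d(\pi)=\alpha$. We number the assumptions as ZDO do.

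**Assumption 1 (Uniqueness).** Each feasible CMDP$(\alpha)$ has exactly one optimal policy.

**Assumption 2 (Irreducibility).** Every deterministic policy induces an irreducible chain.

**Assumption 3 (Positiveness).** Every policy has $r(\pi)\ge0$ and $d_i(\pi)>0$ for all $i$.

**Assumption 4 (Monotonicity).** For all deterministic $\pi$, all $s$ and all $i$, we have $d_i(\pi^{s,a_1})<\dots<d_i(\pi^{s,a_k})$.

Assumptions 2 and 3 hold throughout. Assumption 1 is used only in §6.

## 3 Multi-risk Extended Markov Ratio Decision Processes

**Definition 1.** An *aggregator* is a concave function $\varphi$ on $\mathbb R^m_{\ge0}$ that is positive on $\mathbb R^m_{>0}$ and strictly increases when all coordinates do. It is *separable* if $\varphi(\alpha)=\sum_i\psi_i(\alpha_i)$ with each $\psi_i$ concave.

ZDO's examples, $\sum_i\omega_i\alpha_i$ and $\sum_i\alpha_i^{\omega_i}$, are separable. Their definition also requires positivity on the boundary of the orthant, although these examples vanish at the origin. This difference affects none of our results.

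The EMRDP problem is to maximize $r(\pi)/\varphi(d(\pi))$ over stationary policies.

**Lemma 2.** *Some deterministic policy is optimal. If an optimal measure is a convex combination of vertices of $\Omega$ with positive weights, then all these vertices are optimal.*

*Proof.* Let $\theta^*\ge0$ be the best ratio of a deterministic policy. The function $r-\theta^*\varphi(d)$ is convex on $\Omega$ and non-positive at its vertices, so it is non-positive everywhere. If it vanishes at such a combination, it vanishes at each vertex used. ∎

## 4 An Order-Theoretic Perspective

In §4 and §5, all policies are deterministic unless called stationary, and Assumption 4 holds.

### Boxes

Order the actions by index, and write $\pi\le\sigma$ if $\pi(s)\le\sigma(s)$ for every $s$. Let $\bot$ and $\top$ be the least and greatest policies. Changing one state at a time shows that every $d_i$, and hence $\varphi(d)$, is strictly increasing in this order.

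For comparable $\tau$ and $\sigma$, in either order, the *box* $[\tau,\sigma]$ consists of the policies between them. Let $M_B(F)$ be the set of maximizers of $F$ on a box $B$. Let $\mathcal C_j$ be the convex cone of functions

$$F=c+f_1(d_1)+\dots+f_j(d_j),$$

where $c$ is linear and each $f_i$ is convex on $(0,\infty)$.

**Lemma 3.** *Let $F=E+f(d_j)$ with $f$ convex on $(0,\infty)$. For each $\pi\in M_B(F)$ there is a real $t$ with*

$$\pi\in M_B(E+td_j)\subseteq M_B(F).$$

*Proof.* Take a supporting line $tx+b$ of $f$ at $d_j(\pi)$. On $B$ we have $E+td_j+b\le F\le F(\pi)$, with equality throughout at $\pi$. So equality holds throughout at every maximizer of $E+td_j$. ∎

### Ordered Maximizers

**Theorem 1.** *Under Assumptions 2–4, let $B$ be a box and $F,F'\in\mathcal C_m$.*

*(i) $M_B(F)$ has a least and a greatest element.*

*(ii) If $F'-F$ is strictly increasing on $B$, then $\pi\le\pi'$ for all $\pi\in M_B(F)$ and $\pi'\in M_B(F')$.*

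*Proof.* We prove both statements for $\mathcal C_j$ by induction on $j$.

*Part (i) for $\mathcal C_0$.* Apply Lemma 1 at a maximizer $\tau$. Then $\Delta_F(s,a)\le0$ for every pair $(s,a)$ allowed in $B$. By (2), $M_B(F)$ consists of the policies in $B$ that use only pairs with $\Delta_F(s,a)=0$. This is a product set, so it has a least and a greatest element.

*Part (i) implies part (ii), within $\mathcal C_j$.* Put $G=F'-F$. For $t\in[0,1]$, the function $F+tG$ lies in $\mathcal C_j$. Let $L(t)$ and $U(t)$ be its least and greatest maximizers. They are the unique minimizer and maximizer of $G$ on $M_B(F+tG)$.

Since $B$ is finite, there are $0=t_0<\dots<t_q=1$ such that $M_B(F+tG)$ is constant on each interval $(t_{i-1},t_i)$. Increasing $t$ slightly breaks ties in favor of larger $G$, and decreasing it breaks them in favor of smaller $G$. So this constant set equals both $\{U(t_{i-1})\}$ and $\{L(t_i)\}$. Therefore

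$$U(0)=L(t_1)\le U(t_1)=L(t_2)\le\dots=L(1).$$

*Both parts for $\mathcal C_{j-1}$ imply part (i) for $\mathcal C_j$.* By Lemma 3, $M_B(F)$ is a union of finitely many sets $M_B(E+td_j)$, with $E\in\mathcal C_{j-1}$ fixed. Each has a least and a greatest element by (i), and the sets are ordered by $t$ by (ii). Take the least element of the first set and the greatest element of the last. ∎

Exchanging $F$ and $F'$ shows that part (ii) also holds for the reversed order.

## 5 Solving Separable Multi-risk EMRDP

### Algorithm Description

Let $\varphi$ be separable. The procedure below maximizes a ratio $F/G$ on a box. It moves the corner $\sigma$ toward the corner $\tau$ and records the best policy seen. Each move is itself a ratio problem, with one convex term fewer and the roles of the corners exchanged.

**Algorithm 1.** Return $\mathrm{Sweep}(m,\,r,\,\varphi(d),\,\top,\,\bot)$, where:

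```
Sweep(j, F, G, σ, τ)
1  if j = 0, return the neighbor τ^{s,a} ≠ τ in [τ,σ] that maximizes
      Δ_F(s,a) / Δ_G(s,a), with advantages taken at τ
2  π ← σ
3  while σ ≠ τ
4      θ ← F(π)/G(π)
5      E ← F − θG with its term f_j(d_j) deleted
6      σ ← Sweep(j−1, E − E(σ), |d_j − d_j(σ)|, τ, σ)
7      if G(σ) > 0 and F(σ)/G(σ) > θ, then π ← σ
8  return π
```

On $[\tau,\sigma]$, the difference $d_j-d_j(\sigma)$ has constant sign, so Line 6 passes its absolute value as a linear function.

A call is *admissible* if it is the main call, or if all of the following hold:

- $\sigma$ and $\tau$ are distinct and comparable, and $F\in\mathcal C_j$;
- $G$ is linear and strictly increases on the box in the direction from $\tau$ to $\sigma$;
- $F(\tau)=G(\tau)=0$.

In both cases, $F-\theta G\in\mathcal C_j$ whenever $\theta$ is a value of $F/G$. For the main call, this is because $\theta\ge0$ and $\varphi$ is separable.

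**Proposition 2.** *Under Assumptions 2–4 and for separable $\varphi$, an admissible call returns a maximizer of $F/G$ among the policies of $[\tau,\sigma]$ with $G>0$. Its loop runs at most $n(k-1)$ times.*

*Proof.* We use induction on $j$. If $j=0$, then $F$ and $G$ are linear and vanish at $\tau$. Moreover, $\Delta_G(s,a)>0$ for every allowed $a\ne\tau(s)$. By (2), each ratio $F(\pi)/G(\pi)$ is a weighted average of the quotients in Line 1, and each quotient is the ratio of the corresponding neighbor. So Line 1 is correct.

Let $j\ge1$. Let $\preceq$ be whichever of $\le$ and $\ge$ gives $\tau\prec\sigma$. Choose the sign of $h=\pm d_j$ so that $h$ is strictly increasing for $\preceq$.

Consider one iteration, with current box $B=[\tau,\sigma]$. The call in Line 6 is admissible. By induction, it returns a policy $\sigma'\prec\sigma$ in $B$ that attains

$$t'=\max_{\xi\in B\setminus\{\sigma\}}\frac{E(\xi)-E(\sigma)}{h(\sigma)-h(\xi)}.$$

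Thus some action moves toward $\tau$ in every iteration, which bounds their number by $n(k-1)$. Clearing denominators gives

$$\sigma'\in M_B(E+t'h),\qquad \sigma\in M_B(E+th)\ \text{ for all }t\ge t'.\tag{3}$$

Let $\pi^*$ attain the best ratio $\theta^*$. Suppose the call returns a smaller ratio, so that $\theta<\theta^*$ in every iteration. We show that $\pi^*\in B$ implies $\pi^*\preceq\sigma'$.

Choose $\hat\pi\in M_B(F-\theta G)$. The policy $\pi^*$ maximizes $F-\theta^*G$ on $B$, with value zero. Since $(\theta^*-\theta)G$ is strictly increasing, Theorem 1(ii) gives $\pi^*\preceq\hat\pi$.

The function $F-\theta G$ is positive at $\pi^*$. It is non-positive at $\sigma$, whose ratio has already been considered in Line 2 or Line 7. Hence $\sigma\notin M_B(F-\theta G)$. By Lemma 3, there is a $t$ such that $M_B(E+th)$ contains $\hat\pi$ but not $\sigma$. Then (3) forces $t<t'$, and Theorem 1(ii) gives $\hat\pi\preceq\sigma'$.

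So $\pi^*$ never leaves the box, and at termination $\pi^*=\tau$. In an inner call this contradicts $G(\pi^*)>0$. In the main call, Line 7 considers $\tau$ in the last iteration, so the ratio $\theta^*$ is returned. This is again a contradiction. ∎

### Strong Polynomiality

An *operation* is an arithmetic operation, a comparison, or an evaluation of some $\psi_i$.

**Theorem 3.** *Fix $m$. Under Assumptions 2–4 and for separable $\varphi$, Algorithm 1 returns a policy that maximizes $r(\pi)/\varphi(d(\pi))$ over all stationary policies. In both reward models, the number of operations is*

$$O\big(n^{m+2}k^m(n+k)\big)\subseteq O\big(n^{m+3}k^{m+1}\big).$$

*Proof.* Optimality follows from Proposition 2 and Lemma 2.

With $N=n(k-1)$, there are at most $N^m$ calls with $j=0$, and at most $mN^m$ loop iterations in all. Store each function as a vector in $\mathbb R^{nk}$ together with the coefficients of the $\psi_i(d_i)$. An iteration, apart from its recursive call, costs $O(n^3+nk)$, mainly to compute an occupation measure. Line 1 costs $O(n^3+n^2k)$ by Lemma 1. Multiplying gives the bound. ∎

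Numbers do not accumulate across iterations, because $\theta$ and $E$ are recomputed from $F$, $G$ and a policy. Since the recursion has fixed depth, their bit lengths are polynomial in those of the data and of the supplied values of the $\psi_i$.

For $m=1$, every aggregator is separable. Algorithm 1 then follows the parametric path of Zadorojniy, Osogami, and Davidovich (2023), starting from its other end.

## 6 General Aggregators

This section is independent of §5. It shows why ZDO's theorem has to be changed.

### The Cell Traversal

Let $A$ be the constraint matrix of CMDP$(\alpha)$, consisting of $n$ independent equations for $\Omega$ and $m$ for the risks. Like ZDO, we take $A$ to have rank $n+m$, and we impose Assumption 1.

A *cell* is a set $J$ of $n+m$ state-action pairs such that $A_J$ is invertible and $r_J^\top A_J^{-1}A\ge r^\top$. Its *vertices* are the deterministic policies that use only pairs in $J$. Their measures span the face $K_J$ of $\Omega$ supported on $J$.

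Call a measure *efficient* if it solves the CMDP for its own risk vector. By LP duality, every point of a face $K_J$ is efficient, and every feasible risk vector is attained in some $K_J$. By uniqueness, the efficient measures are therefore exactly the union of the faces $K_J$.

ZDO's algorithm, which we call the *traversal*, keeps a pool that initially contains the minimizer of $\varphi(d)$. Each iteration does the following.

1. It removes a pool member $\pi$ with the least value of $\varphi(d)$.
2. For each cell having $\pi$ as a vertex, it inserts the other vertices, provided none has a smaller value of $\varphi(d)$ than $\pi$ (their Line 9).
3. It stops if the pool is empty or its largest reward has dropped (their Line 23).

The output is the removed policy with the best ratio.

**Proposition 4.** *The traversal can return a suboptimal policy under Assumptions 1–3, with $n=1$, $k=4$ and $\varphi(\alpha)=\sqrt{\alpha_1}+\sqrt{\alpha_2}$.*

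*Proof.* Use the following data.

| action | $(d_1,d_2)$ | $\varphi(d)$ | $r$ |
|---|---|---|---|
| $a_1$ | $(1,49)$ | 8 | 0 |
| $a_2$ | $(64,1)$ | 9 | 1 |
| $a_3$ | $(25,25)$ | 10 | 1 |
| $a_4$ | $(49,49)$ | 14 | 1 |

In the risk plane, the segments $a_1a_2$ and $a_3a_4$ cross at an interior point. The unique affine dependence among the four points thus involves $a_1$. Since $r=1-\rho(a_1)$, Assumption 1 holds. Assumptions 2 and 3 are immediate.

At the crossing, the segment $a_3a_4$ has the larger reward. So the cells are $\{a_1,a_3,a_4\}$ and $\{a_2,a_3,a_4\}$. The traversal starts at $a_1$, and the test in step 2 prevents both $a_3$ and $a_4$ from inserting $a_2$. It returns $a_3$, with ratio $1/10$, whereas $a_2$ has ratio $1/9$. ∎

The same happens with $1+\varphi$, which is positive at the origin. Correctness is restored by searching exhaustively.

**Proposition 5.** *Suppose Assumptions 1–3 hold and $A$ has rank $n+m$. Start from a deterministic policy of maximum reward. Repeatedly add all vertices of every cell that has a vertex already found, until nothing new appears. For every aggregator, the resulting set contains an optimal policy.*

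*Proof.* The efficient set is compact, and $d$ maps it continuously and bijectively onto the convex set $d(\Omega)$. Hence it is connected. It is a finite union of faces $K_J$, and two faces that meet share a vertex. The starting policy is efficient, so the search finds the vertices of every $K_J$. An optimal measure is efficient and thus lies in some $K_J$. By Lemma 2, a vertex of that face is optimal. ∎

### An Exponential Family

**Lemma 4.** *For every $n\ge3$ and $\beta\in(0,1]$, there is an irreducible MDP with $n$ states and two actions, and there are linear functions $X,Y,D$, with the following properties on deterministic policies:*

- *$X$ is injective, is not monotone, and satisfies $|X|<1/4$;*
- *$Y=X^2$;*
- *$D$ is strictly increasing.*

*Proof.* Take states $1,\dots,n$, actions $-1<+1$, and uniform $\nu$. Put $\gamma=\beta/(4n)$ and $q_a=a\gamma/(1-a\gamma)$.

From state $n$, the next state is uniform. From a state $s<n$ under action $a$, start with the uniform distribution, add $q_a/\beta$ to the probability of $s+1$, and subtract it from that of $s$. All probabilities are positive, since $|q_a|/\beta\le1/(2n)$.

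Define the linear functions

$$y_0=0,\qquad y_s=n\sum_aq_a\,\rho(s,a)\ \ (1\le s<n),\qquad y_n=n\gamma\sum_a a\,\rho(n,a).$$

Equation (1) reads $n\rho(s)=1+y_{s-1}-y_s$ for $s<n$, and $n\rho(n)=1+y_{n-1}$. Since $q_a/(1+q_a)=a\gamma$, every deterministic policy satisfies

$$y_s=\gamma\,\pi(s)\,(1+y_{s-1}),\qquad s=1,\dots,n.\tag{4}$$

In particular, $|y_s|\le\gamma/(1-\gamma)<1/4$.

Set $X=y_n$. By (4), $y_s$ determines both $\pi(s)$ and $y_{s-1}$, so $X$ is injective. Raising $\pi(n)$ increases $X$, whereas raising $\pi(n-1)$ decreases it when $\pi(n)=-1$. So $X$ is not monotone.

Squaring (4) gives $y_s^2=\gamma^2(1+2y_{s-1})+\gamma^2y_{s-1}^2$. Hence $X^2$ agrees on deterministic policies with the linear function

$$Y=\sum_{s=1}^n\gamma^{2(n-s+1)}(1+2y_{s-1}).$$

Finally, set $D=\sum_sy_s$. Raising $\pi(s)$ leaves the earlier terms fixed, increases $y_s$ by some $u>0$, and changes $y_{s+i}$ by $\pm\gamma^iu$. Since $\sum_{i\ge1}\gamma^i<1$, it increases $D$. ∎

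**Theorem 6.** *For every $n\ge3$ and $\beta\in(0,1]$, there is an instance with $k=m=2$ and $A$ of full rank that satisfies Assumptions 1–4 and has the following properties.*

*(i) For every aggregator, the traversal performs $2^n$ iterations.*

*(ii) Any deterministic algorithm that finds an optimal policy for every aggregator, and accesses the aggregator only by evaluation, makes at least $2^n-1$ evaluations for some aggregator.*

*Proof.* **The instance.** In the MDP of Lemma 4, put $Z=KD+C$ and

$$d_1=Z+X,\qquad d_2=Z-X,\qquad r=1+Z-Y.$$

Choose $K$, and then $C$, so large that all three are strictly increasing and positive on deterministic policies. Assumptions 2–4 then hold. The risk vectors are not collinear, since otherwise $X$ would be an affine function of $Z$ and hence monotone. So $A$ has rank $n+2$.

For $|t|\le1/4$, let

$$\ell_t(\alpha)=1+t^2+(\tfrac12-t)\alpha_1+(\tfrac12+t)\alpha_2.$$

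Every deterministic $\sigma$ satisfies

$$\ell_t(d(\sigma))=r(\sigma)+(X(\sigma)-t)^2.\tag{5}$$

So each deterministic $\pi$ is the unique maximizer of the linear function $r-\ell_{X(\pi)}(d)$, and is therefore efficient.

**The aggregators.** Let $\delta$ be the smallest gap between values of $X$ on deterministic policies. Define

$$\varphi_0=\min_{|t|\le1/4}\ell_t,\qquad\varphi_\pi=\min\{\varphi_0,\ \ell_{X(\pi)}-\delta^2/4\}.$$

These functions are concave, strictly monotone and positive on the closed orthant. By (5), under $\varphi_\pi$ the policy $\pi$ has ratio greater than 1, and every other deterministic policy has ratio 1. By Lemma 2, $\pi$ is the only optimal stationary policy.

Let $t(\alpha)$ be the point of $[-1/4,1/4]$ nearest to $(\alpha_1-\alpha_2)/2$. Completing the square in $t$ gives $\ell_t(\alpha)-\varphi_0(\alpha)\ge(t-t(\alpha))^2$. Thus $\varphi_\pi(\alpha)\ne\varphi_0(\alpha)$ requires $|X(\pi)-t(\alpha)|<\delta/2$. For each $\alpha$, this holds for at most one $\pi$.

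**Uniqueness.** If a CMDP has two optimal solutions, its feasible polytope has an edge orthogonal to $r$. The direction of an edge spans the one-dimensional kernel of a column submatrix of $A$, so only finitely many directions can occur. Perturb $r$ slightly so that it is orthogonal to none of them, keeping all $\ell_t$ and $\varphi_\pi$ fixed. Assumption 1 now holds.

The positivity and monotonicity of $r$, the efficiency of each $\pi$, and its unique optimality for $\varphi_\pi$ all follow from finitely many strict inequalities. They therefore persist.

**Part (ii).** Run the algorithm on $\varphi_0$. If it makes fewer than $2^n-1$ evaluations, then two different aggregators $\varphi_\pi$ and $\varphi_{\pi'}$ agree with all the answers. The algorithm gives the same output for both, so it is wrong for one of them.

**Part (i).** The vertices of a cell form a product set, so they have a least and a greatest element.

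We first show that every deterministic $\pi\ne\bot$ is a non-least vertex of some cell. Take a sequence of risk vectors that approaches $d(\pi)$ along the open segment from $d(\bot)$. Infinitely many of them lie in a single closed set $d(K_J)$, which therefore contains $d(\pi)$. Efficiency and uniqueness give $\rho^\pi\in K_J$. This face also contains points with smaller $d_1$, so $\pi$ is not its least vertex. Symmetrically, every deterministic $\pi\ne\top$ is a non-greatest vertex of some cell.

The traversal starts at $\bot$. Its insertion test succeeds exactly when the removed policy is the least vertex of the cell. Hence policies are removed in non-decreasing order of $\varphi(d)$, and none is removed twice.

When $\pi$ is removed, every deterministic policy with a smaller value of $\varphi(d)$ has already been removed. Otherwise, take an exception of least value. It is not $\bot$, so it was inserted when the least vertex of one of its cells was removed. It would then have been chosen before $\pi$.

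If the removed policy $\pi$ is not $\top$, take a cell in which it is not the greatest vertex. The least vertex of that cell has by now been removed. So the greatest vertex is in the pool, and its reward exceeds $r(\pi)$. The pool is therefore non-empty and its largest reward has not dropped.

The traversal thus continues until it removes $\top$. At that point it has removed all $2^n$ deterministic policies. ∎

Part (i) applies in particular to power aggregators, for which Algorithm 1 is polynomial. Part (ii) shows that separability cannot simply be deleted from Theorem 3, even with a different deterministic algorithm.
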